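# Scan and Snap Revisited: A Short Proof for the Training Dynamics of 1-layer Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Wang, Chen and Du showed that attention in a 1-layer Transformer follows a *scan and snap* pattern: it moves toward frequent tokens that identify the next token, and then nearly freezes. We give a short, self-contained proof of their main theorem on the backpropagated gradient, and of the three theorems on attention that follow from it. A remainder that the original proof controls by spectral perturbation turns out to be nonnegative, and one telescoping sum replaces the approximation of SGD by a differential equation. The proof also needs less: no lower bound on the eigenvalues of the class overlap matrix, no large vocabulary, and no lower bound on the learning rate.

## 1 Introduction

Transformers learn where to attend from a prediction loss alone, and few models let one follow this process throughout training. One that does is the 1-layer model of Tian et al. [1]. There, attention gains on tokens that occur in a single sequence class, favors the most frequent of them, and slows sharply after a phase transition.

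The result has four parts. Theorem 1 of [1] describes the gradient that the decoder sends back to the attention layer. Theorems 2–4 deduce scanning and snapping from it. Nearly all the work lies in Theorem 1, whose proof takes thirteen lemmas, an auxiliary theorem and a corollary.

In this paper we prove all four theorems, keeping their numbering. Two observations remove most of the work.

**The remainder has a sign.** The central claim is that a quantity $\xi_n$ is positive. In [1], a positive main term is shown to exceed the absolute value of a remainder. We show that the remainder is nonnegative whenever the class counts are within a factor of two of each other. The two terms never have to be compared.

**SGD can be summed directly.** A single scalar describes each row of the decoder. An explicit function of that scalar grows by between $\eta_Y$ and $3\eta_Y$ per update. This gives the rates in both phases for the discrete iterates themselves.

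**Comparison with the original statements.** Our hypotheses follow from those of [1]. With $K$ classes, the burn-in drops from $t\gg K^2$ to $O(K\ln K)$ steps, after which the conclusion holds at all times simultaneously. Two printed formulas need small corrections, which Sec. 7 explains. Appendix A compares the proofs step by step.

## 2 Related Works

**Training dynamics of attention.** We know of no proof of these theorems other than [1]. Later analyses change the model. JoMA [2] derives invariants that link attention to an MLP, and studies sparsification by assuming a stationary backpropagated gradient. Vashisht and Ramaswamy [3] reduce population gradient flow to two scalar equations for symmetric, orthogonal data. Varre et al. [4] prove order preservation and sparsification in a value-softmax model with logistic loss.

**Ideas taken from earlier work.** From [1] we take the reparameterization, the scalar recursion, the first integral of its continuous version, and the split of $\xi_n$ into two terms. Our proofs of Theorems 2–4 condense the computations there, using its observation that attention logits have constant row sums. Kanai et al. [5] had already solved the scalar cross-entropy flow. Telescoping a first integral along a recursion is a classical device. The criterion we use for a linear system to have a nonnegative solution appears in Walters [6]; see also Kaykobad [7]. We prove everything we need except the Chernoff bounds [8].

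## 3 Problem Setting

**Notation.** There are $M$ tokens and $K$ classes, with $2\le K\le M$. We write $\mathbf e_n$ for a standard basis vector and put $\kappa=1-1/M$. Vector inequalities are entrywise. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

### 3.1 Data and Architecture

A sequence of class $n\in[K]$ has next token $n$, query token $m=\psi(n)$, and context tokens drawn independently from $\mathbb P(\cdot|n)$. A token is *distinct* to $n$ if it has positive probability in class $n$ only. It is *common* if it has positive probability in several classes.

The parameters are attention logits $Z=(z_{ml})$ and a decoder $Y$, both $M\times M$. There is no positional encoding, so the attention paid to token $l$ is proportional to its number of occurrences times $e^{z_{ml}}$. As in [1], we take the long-sequence limit, where frequencies equal probabilities. After $\ell_2$ normalization, the attention output and the prediction are

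$$
\mathbf f_n=\frac{\tilde{\mathbf c}_n}{\|\tilde{\mathbf c}_n\|_2},\qquad
\tilde c_{nl}=\mathbb P(l|n)\,e^{z_{ml}},\qquad
\boldsymbol\alpha_n=\operatorname{softmax}(Y^\top\mathbf f_n). \tag{1}
$$

Training maximizes $\ln\alpha_{nn}$. Its gradient with respect to $\mathbf f_n$ is the *backpropagated gradient* $\mathbf g_n=Y(\mathbf e_n-\boldsymbol\alpha_n)$.

### 3.2 Reparameterization

Let $F=[\mathbf f_1,\dots,\mathbf f_K]$ and $G=F^\top F=I+E$. The overlap matrix $E$ is symmetric and nonnegative, with zero diagonal.

The decoder is the fast layer, so $F$ is held fixed while it trains. Theorem 1 of [1] concerns SGD with batch size one on $W=F^\top Y$. In terms of $Y$, a sample of class $n$ causes the update [1, Lemma 3]

$$
Y\leftarrow Y+\eta_Y\,FG^{-1}\mathbf e_n(\mathbf e_n-\boldsymbol\alpha_n)^\top. \tag{2}
$$

Throughout, $Y(0)=0$ and $0<\eta_Y\le1$.

### 3.3 Assumptions

**Assumption 1 (Weak overlap).** *Every row sum of $E$ lies in $(0,1/2]$.*

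Under this assumption, $G^{-1}=\sum_{j\ge0}(-E)^j$ exists. The assumption is weaker than the one in [1].

**Lemma 1.** *If all eigenvalues of $E$ satisfy $6/\sqrt M\le|\lambda|<1/K$, as required in [1, Assumption 2], then every row sum of $E$ lies in $(0,1/2)$.*

Let $N_k$ be the number of samples of class $k$ among the first $t$. We call step $t\ge1$ *balanced* if

$$
\frac{3t}{4K}\le N_k\le\frac{3t}{2K}\qquad\text{for all }k.
$$

**Lemma 2.** *Let $0<\delta<1$, and let classes be sampled independently and uniformly. With probability at least $1-\delta$, every step $t\ge t_*:=32K\ln(66K^2/\delta)$ is balanced.*

Both lemmas are proved in Appendix B. The rest of the argument is deterministic.

## 4 Dynamics of the Decoder

For $a\ge0$, let $\phi(a)=\kappa a+(e^a-1)/M$. Then $\phi(0)=0$, and $\phi'(a)=1+(e^a-1)/M$ is increasing and at least $1$. Define

$$
A=\phi^{-1},\qquad S=AA'=\frac{A}{\phi'(A)},\qquad
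\tau=\frac{\eta_Yt}{K},\qquad \gamma(t)=\kappa^2S(\tau). \tag{3}
$$

This $\gamma$ is the speed coefficient of [1, Lemma 9], where $A(\tau)$ is written $Mh(t/K)$.

The decoder is governed by the recursion

$$
a(0)=0,\qquad a(s+1)=a(s)+\frac{\eta_Y}{\phi'(a(s))}. \tag{4}
$$

Put $a_k=a(N_k)$ and $\mathbf a=(a_1,\dots,a_K)^\top$.

**Lemma 3 (Exact gradient).** *Under Assumption 1, at every step and for each class $n$,*

$$
\mathbf g_n=F\mathbf v,\qquad
\mathbf v=\frac{1}{\phi'(a_n)}\,G^{-1}\Big(a_n\mathbf e_n-\frac{\mathbf a}{M}\Big). \tag{5}
$$

*Moreover, $a(s)$ is increasing, $a(2s)\le2a(s)$, and $\eta_Ys\le\phi(a(s))\le3\eta_Ys$.*

**Lemma 4 (Two regimes).** *For all $\tau>0$ we have $S(\tau)\le A(\tau)\le\tau$. In addition:*

- *If $\tau\le\ln M$, then $A(\tau)=(1+O(1/\ln M))\,\tau$ and $S(\tau)\asymp\tau$.*
- *If $\tau\ge\frac32\ln M$, then $A(\tau)=\ln(M\tau)+O(1)$ and $S(\tau)\asymp\ln(M\tau)/\tau$.*

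We can now state the main theorem. By Lemmas 1 and 2, it applies under the hypotheses of [1, Theorem 1].

**Theorem 1 (Backpropagated gradient).** *Under Assumption 1, at every balanced step $t$ and for each class $n$,*

$$
\mathbf g_n=\gamma\Big(\iota_n\mathbf f_n-\sum_{k\ne n}\beta_{nk}\mathbf f_k\Big). \tag{6}
$$

*The coefficients are*

$$
\iota_n=\rho_n\big((G^{-1})_{nn}-\varepsilon_{nn}\big),\qquad
\beta_{nk}=\rho_n\big(\varepsilon_{nk}-(G^{-1})_{nk}\big),
$$

*with $\rho_n>0$ and $0\le\varepsilon_{nk}\le2/M$. Furthermore:*

- ***(a)*** *$\xi_n:=\gamma\sum_{k\ne n}\beta_{nk}\,\mathbf f_n^\top\mathbf f_k>0$.*
- ***(b)*** *If $t\le K\ln M/\eta_Y$, then $\gamma\asymp\eta_Yt/K$ and $\rho_n=O(1)$. If $t\ge2K\ln M/\eta_Y$, then $\gamma\asymp\dfrac{K\ln(M\eta_Yt/K)}{\eta_Yt}$ and $\rho_n\asymp1$.*

The proofs are in Appendix C. Part (a) rests on the following identity, in which $\mathbf f_n^*=FG^{-1}\mathbf e_n$ is the dual basis vector to $\mathbf f_n$:

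$$
\phi'(a_n)\,\xi_n=a_n\|\mathbf f_n^*-\mathbf f_n\|_2^2+\frac1M\,(EG^{-1}\mathbf a)_n. \tag{7}
$$

At a balanced step the first term is positive and the second is nonnegative.

## 5 Dynamics of the Attention Layer

Let $\mathbf z_m$ be row $m$ of $Z$. By (1), the Jacobian of $\mathbf f_n$ with respect to $\mathbf z_{\psi(n)}$ is $(I-\mathbf f_n\mathbf f_n^\top)\operatorname{diag}(\mathbf f_n)$. The attention dynamics with learning rate $\eta_Z>0$ is therefore

$$
\dot{\mathbf z}_m=\eta_Z\sum_{n\in\psi^{-1}(m)}\operatorname{diag}(\mathbf f_n)(I-\mathbf f_n\mathbf f_n^\top)\,\mathbf g_n. \tag{8}
$$

We follow the fast-decoder model of [1]: $\mathbf g_n$ is given by (5), evaluated at the current $F$ and the counts of step $\lceil t\rceil$. Derivatives are taken between integer times. Substituting (6) turns (8) into Eqn. 10 of [1].

**Theorem 2 (Distinct and common tokens).** *At a balanced time when Assumption 1 holds:*

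- ***(a)*** *If $l$ is distinct to $n$ and $m=\psi(n)$, then*
$$
\dot z_{ml}=\eta_Z\,\xi_nf_{nl}^2, \tag{9}
$$
*and this is positive.*
- ***(b)*** *If some class in $\psi^{-1}(m)$ has a distinct token, then $\sum_{l\text{ common}}\dot z_{ml}<0$. In particular, if there is only one common token, its logit decreases.*

Next we compare tokens $l,l'$ that are distinct to the same class $n$. With $m=\psi(n)$, define

$$
r_{l/l'}=\frac{f_{nl}^2}{f_{nl'}^2}-1,\qquad
\chi_l(t)=e^{2(z_{ml}(t)-z_{ml}(0))},\qquad
B_n(t)=\eta_Z\int_0^t\xi_n(s)\,ds.
$$

**Theorem 3 (Competition among distinct tokens).** *Let the distinct logits of class $n$ follow (9). Then*

$$
r_{l/l'}(t)=r_{l/l'}(0)\,\chi_l(t).
$$

*Suppose also that for $t>0$ we have $\xi_n>0$, and $\dot z_{ml}<0$ for every common token $l$ of class $n$. Let $l_0$ be a distinct token of $n$ with $r_{l_0/l}(0)>0$ for all its other distinct tokens $l$. Then $z_{ml_0}$ and $f_{nl_0}$ increase monotonically, and*

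$$
e^{2f_{nl_0}^2(0)B_n(t)}\le\chi_{l_0}(t)\le e^{2B_n(t)}.
$$

The proofs are in Appendix D. As in [1], the sign of $\xi_n$ comes from Theorem 1(a). The time origin in Theorem 3 is arbitrary, so under random sampling it can be placed at $t_*$. If all counts are idealized to $\lceil t/K\rceil$, the proof of Theorem 1(a) applies from the start of training.

## 6 The Phase Transition

To describe snapping, [1] takes a single query and a single common token, with logit $z$. Its theorem assumes two scalar equations for $z$ and $\xi_n$, and we assume the same two.

**Theorem 4 (Scanning and snapping).** *Suppose that $z(0)=0$ and, for a constant $C_0>0$,*

$$
\dot z=-C_0^{-1}\eta_Z\gamma e^{4z},\qquad \xi_n=C_0^{-1}\gamma e^{4z}.
$$

*Then for all $t\ge0$,*

$$
B_n(t)=\tfrac14\ln\big(1+DA(\tau)^2\big),\qquad D=\frac{2K\kappa^2\eta_Z}{C_0\eta_Y}. \tag{10}
$$

*A dominant token $l_0$ as in Theorem 3 satisfies*

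$$
\big(1+DA(\tau)^2\big)^{f_{nl_0}^2(0)/2}\le\chi_{l_0}(t)\le\big(1+DA(\tau)^2\big)^{1/2}.
$$

*There are two phases:*

- ***Scanning.*** *For $t\le K\ln M/\eta_Y$, we have $A(\tau)=(1+O(1/\ln M))\,\eta_Yt/K$. Both bounds on $\chi_{l_0}$ grow polynomially, and at most linearly.*
- ***Snapping.*** *For $t\ge2K\ln M/\eta_Y$, we have $A(\tau)=(1+O(1/\ln M))\ln(M\eta_Yt/K)$. As $t\to\infty$ with the other parameters fixed, $B_n(t)=\frac12\ln\ln t+O(1)$ and $\chi_{l_0}(t)=O(\ln t)$, with constants depending on those parameters.*

The proof is in Appendix E.

## 7 Discussion and Limitations

**Two corrections.** The late-phase bound printed in [1, Theorem 1(b)] is $O(\ln\tau/\tau)$, although the lemma behind it gives $O(\ln(M\tau)/\tau)$. Our estimate implies the printed bound with a constant depending on $M$, and with an absolute constant once $\tau\ge M$. No absolute constant works on the whole range: at $\tau=3\ln M$, Lemma 4 gives $\gamma\asymp1$, while $\ln\tau/\tau\to0$ as $M\to\infty$.

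The formula printed in [1, Theorem 4] is (10) with $A$ replaced by its leading term and with $\frac14\ln C_0$ added. That constant must be removed, since $B_n(0)=0$.

**A burn-in is necessary.** The positivity claim in [1, Theorem 1(a)] must be read within that theorem's range $t\gg K^2$. Take $K=4$ and $M\ge10^4$, and let $E$ be one tenth of the adjacency matrix of the path $1,2,3,4$. This satisfies the eigenvalue conditions of Lemma 1. Only even powers of $E$ contribute to $(G^{-1})_{31}$, so this entry is positive. After one sample of class $1$, identity (7) gives $\xi_3=-\eta_Y(G^{-1})_{31}/M<0$.

**Assumption 1 can be checked once.** Suppose there is a single common token $l$, so that $E_{nk}=f_{nl}f_{kl}$ for $k\ne n$. Suppose also that all steps from $t_*$ on are balanced, and that the row sums lie in $(0,1/2)$ at $t_*$. While Assumption 1 holds, distinct logits rise and common logits do not, so each $f_{nl}$ is nonincreasing. The row sums therefore never reach $1/2$. They stay positive because the supports are fixed.

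**Scope.** We keep the idealizations of [1]: the long-sequence limit, the reparameterized update (2), the use of (5) at the current $F$, and the scalar equations assumed in Theorem 4. We make no claim about unmodified joint SGD on $Y$ and $Z$.

## 8 Conclusion and Future Work

Scan and snap follows from an exact formula for the backpropagated gradient. Its sign comes from a squared norm and a nonnegative series, and its size comes from one scalar function. Extending the sign argument to unmodified SGD, where the decoder rows interact, is a natural next step.

## A Comparison with the Original Proof

| Step in the proof of [1, Theorem 1] | Here |
|---|---|
| Reduction to a scalar recursion (Lemma 5) | Kept, in Lemma 3 |
| Approximation of SGD by an ODE (Lemmas 6–7, Remark 2) | A telescoping sum |
| Root estimates and the two regimes (Lemmas 8–9) | Lemma 4, with no root estimates |
| Concentration of counts, logits and residuals, and recovery of $Y$ (Lemmas 10–12, Theorem 5, Corollary 1) | The exact formula (5), and counts within a factor of two |
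| Spectral estimates (Lemmas 13–17) and domination of the remainder | Both terms of (7) are nonnegative |

## B Proofs for Section 3

**Proof of Lemma 1.** Since $E$ is invertible and nonnegative, every row has a positive sum. A row has at most $K-1$ nonzero entries and Euclidean norm at most $\|E\|_2<1/K$. By Cauchy–Schwarz, its sum is less than $\sqrt{K-1}/K\le1/2$. ∎

**Proof of Lemma 2.** For a binomial variable $N$ with mean $\mu$ and $0<\epsilon<1$, the Chernoff bounds [8] are

$$
\mathbb P\big(N\le(1-\epsilon)\mu\big)\le e^{-\epsilon^2\mu/2},\qquad
\mathbb P\big(N\ge(1+\epsilon)\mu\big)\le e^{-\epsilon^2\mu/3}.
$$

Take $\mu=t/K$, with $\epsilon=1/4$ in the first bound and $\epsilon=1/2$ in the second. Step $t$ is then unbalanced with probability at most $2Ke^{-t/(32K)}$. The sum over integers $t\ge t_*$ is at most $2K(1+32K)e^{-t_*/(32K)}\le\delta$. ∎

## C Proofs for Section 4

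**Proof of Lemma 3.** Update (2) preserves the relation $Y=FG^{-1}W$, where $W=F^\top Y$. Row $n$ of $W$ is the logit vector of class $n$. A sample of class $n$ adds $\eta_Y(\mathbf e_n-\boldsymbol\alpha_n)$ to this row and changes no other row.

Let $\mathbf u_n=\mathbf e_n-\mathbf 1/M\in\mathbb R^M$. If row $n$ equals $a\mathbf u_n$, its softmax gives every token other than $n$ probability $1/(M-1+e^a)=1/(M\phi'(a))$. Hence

$$
\mathbf e_n-\boldsymbol\alpha_n=\mathbf u_n/\phi'(a).
$$

By induction and (4), row $k$ of $W$ equals $a_k\mathbf u_k$ for every $k$. Since $\mathbf u_k^\top\mathbf u_n=\mathbb I(k=n)-1/M$, we get $W\mathbf u_n=a_n\mathbf e_n-\mathbf a/M$. This proves (5).

The increments in (4) are positive and decreasing, so $a(2s)\le2a(s)$. They are also at most $1$, and $\phi'(a)\le\phi'(b)\le3\phi'(a)$ whenever $a\le b\le a+1$. The mean value theorem gives

$$
\eta_Y\le\phi(a(s+1))-\phi(a(s))\le3\eta_Y.
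$$

Summing over $s$ finishes the proof. ∎

**Proof of Lemma 4.** The bound $S\le A\le\tau$ follows from $\phi'\ge1$. Put $x=(e^A-1)/M$, so that

$$
\tau=\kappa A+x,\qquad S=\frac{A}{1+x}.
$$

Suppose $\tau\le\ln M$. Then $A\le\ln M$, and convexity of the exponential on $[0,\ln M]$ gives $x\le A/\ln M\le1$. Thus $A\le\tau\le(1+1/\ln M)A$ and $A/2\le S\le A$.

Suppose $\tau\ge\frac32\ln M$, so that $\tau>1$. If $A\le5\tau/6$, then $x=\tau-\kappa A\ge\tau/6$. Otherwise $A-\ln M\ge\tau/6$, and $x\ge e^{\tau/6}-1\ge\tau/6$. In both cases $\tau/6\le x\le\tau$. Therefore $1+x\asymp\tau$ and

$$
\ln(1+M\tau/6)\le A\le\ln(1+M\tau).
$$

Since $M\tau\ge2$, this gives both $A=\ln(M\tau)+O(1)$ and $A\asymp\ln(M\tau)$. ∎

**Proof of Theorem 1.** Formula (5) is exactly (6), with

$$
\rho_n=\frac{a_n}{\gamma\,\phi'(a_n)},\qquad
\varepsilon_{nk}=\frac{(G^{-1}\mathbf a)_k}{Ma_n}.
$$

At a balanced step the counts are positive and within a factor of two of each other. By Lemma 3, $0<\max_ka_k\le2\min_ka_k$. The row sums of $E$ are at most $1/2$, so $E\mathbf a\le\mathbf a$. Pairing consecutive terms of the Neumann series gives

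$$
G^{-1}\mathbf a=\sum_{j\ge0}E^{2j}(\mathbf a-E\mathbf a)\ge0. \tag{11}
$$

It follows that $G^{-1}\mathbf a=\mathbf a-EG^{-1}\mathbf a\le\mathbf a$, and so $0\le\varepsilon_{nk}\le2/M$.

**(a)** We have $v_k=-\gamma\beta_{nk}$ for $k\ne n$, and $E_{nn}=0$. Hence $\xi_n=-(E\mathbf v)_n$, an expression defined at every step. Using (5) and $EG^{-1}=I-G^{-1}$,

$$
\phi'(a_n)\,\xi_n=a_n\big((G^{-1})_{nn}-1\big)+\frac1M(EG^{-1}\mathbf a)_n.
$$

The dual vector satisfies $\mathbf f_k^\top\mathbf f_n^*=\mathbb I(k=n)$ and $\|\mathbf f_n^*\|_2^2=(G^{-1})_{nn}$. Thus $(G^{-1})_{nn}-1=\|\mathbf f_n^*-\mathbf f_n\|_2^2$, which proves (7).

By Assumption 1, $\mathbf f_k^\top\mathbf f_n>0$ for some $k\ne n$, so $\mathbf f_n^*\ne\mathbf f_n$. The first term of (7) is therefore positive. The second is nonnegative by (11).

**(b)** Put $\tau_n=\phi(a_n)$, so that $\rho_n=S(\tau_n)/(\kappa^2S(\tau))$. Lemma 3 and balance give $\frac34\tau\le\tau_n\le\frac92\tau$. Now apply Lemma 4.

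If $\tau\le\ln M$, then $S(\tau)\asymp\tau$ and $S(\tau_n)\le\frac92\tau$. If $\tau\ge2\ln M$, then $\tau_n\ge\frac32\ln M$, and so $S(\tau_n)\asymp S(\tau)\asymp\ln(M\tau)/\tau$. Since $\frac12\le\kappa\le1$, these are the claimed estimates. ∎

## D Proofs for Section 5

**Proof of Theorem 2.** **(a)** Only class $n$ contributes to coordinate $l$ of (8). Since $\mathbf g_n=F\mathbf v$ and $l$ is distinct to $n$, we have $(\mathbf g_n)_l=v_nf_{nl}$. Also $\mathbf f_n^\top\mathbf g_n=(G\mathbf v)_n=v_n-\xi_n$. Therefore

$$
\dot z_{ml}=\eta_Zf_{nl}\big[v_nf_{nl}-f_{nl}(v_n-\xi_n)\big]=\eta_Z\xi_nf_{nl}^2.
$$

This identity does not use balance. Its positivity follows from Theorem 1(a).

**(b)** The coordinates of each summand in (8) add up to $\mathbf f_n^\top(I-\mathbf f_n\mathbf f_n^\top)\mathbf g_n=0$, so $\sum_l\dot z_{ml}=0$. A token that is not common has $\dot z_{ml}>0$ if it is distinct to a class in $\psi^{-1}(m)$, and $\dot z_{ml}=0$ otherwise. The first case occurs by hypothesis, so the sum over common tokens is negative. ∎

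**Proof of Theorem 3.** By (1) and (9), every distinct token $l$ of class $n$ satisfies

$$
\frac{d}{dt}\,\tilde c_{nl}^{-2}=-\frac{2\eta_Z\xi_n}{\|\tilde{\mathbf c}_n\|_2^2}.
$$

The right side does not depend on $l$, so $\tilde c_{nl'}^{-2}-\tilde c_{nl}^{-2}$ is constant in time. The ratio $r_{l/l'}(t)$ is this constant times $\tilde c_{nl}^2(t)=\tilde c_{nl}^2(0)\chi_l(t)$. This proves the identity.

In particular, $f_{nl_0}>f_{nl}$ persists for the other distinct tokens $l$. By (9) and the hypothesis on common tokens, $\dot z_{ml_0}$ is positive and exceeds $\dot z_{ml}$ for every other token of class $n$. Hence $f_{nl_0}^{-2}=\sum_l(\tilde c_{nl}/\tilde c_{nl_0})^2$ decreases, and

$$
\eta_Z\xi_nf_{nl_0}^2(0)\le\dot z_{ml_0}\le\eta_Z\xi_n.
$$

Integrating and exponentiating gives the bounds. ∎

## E Proof for Section 6

**Proof of Theorem 4.** The hypotheses give $\dot B_n=-\dot z$, so $B_n=-z$. By (3),

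$$
\frac{d}{dt}e^{4B_n}=\frac{4\eta_Z\gamma}{C_0}
=\frac{4\eta_Z\kappa^2}{C_0}A(\tau)A'(\tau)
=D\,\frac{d}{dt}A(\tau)^2.
$$

Since $B_n(0)=A(0)=0$, integration gives (10). The hypotheses also give $\xi_n>0$ and $\dot z<0$ for $t>0$, so Theorem 3 yields the bounds on $\chi_{l_0}$. The two phases are the two cases of Lemma 4; in the second we use $\ln(M\tau)\ge\ln M$. ∎
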